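# Identifiability and tests on moments for mixtures with varying concentrations and arbitrary regional shifts of components

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture with varying concentrations, each component is usually assumed to have the same distribution in all regions. We let each of the $M$ components have an unknown shape, common to all regions, and an arbitrary unknown shift in every region. The concentrations are known. If they avoid finitely many algebraic relations and there are at least $2M$ regions, then, for every value of the parameters, the component distributions are identified in all but at most $M-1$ regions. Both numbers are sharp. With random concentrations, the model is identifiable if and only if their law gives mass zero to every hyperplane through the origin. For smooth shapes and almost all concentrations, the regional scales may be arbitrary too. Under bounds on the shifts and moments, we obtain tests on power moments with a guaranteed finite-sample level and, for the generic designs above, a uniform polynomial separation rate.

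## 1 Introduction

In a mixture with varying concentrations (MVC), every subject comes from one of $M$ subpopulations, called components. Its component is not recorded, but the probabilities of the components are known. These probabilities are often attached to regions: $p_r^m$ is the share of component $m$ in region $r=1,\dots,R$. The variable $\xi$ observed in region $r$ then has the distribution

$$G_r=\sum_{m=1}^M p_r^mF_m, \tag{1}$$

where the $F_m$ are unknown [16]. Doronin and Maiboroda [8] constructed asymptotic $\chi^2$ tests for hypotheses on the moments of the $F_m$. They used them to compare income satisfaction in three groups of Ukrainian voters, with concentrations taken from election results in 27 regions.

Model (1) attributes every difference between regions to their composition. Suppose instead that all components have the same mean $p_r^1$ in region $r$. The usual MVC estimators of the component means then converge to $1,0,\dots,0$, although the components differ nowhere. This is the ecological fallacy [20]. The question is whether components can still be compared when their means depend on the region in an arbitrary way.

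We consider the model

$$G_r=\sum_{m=1}^M p_r^mF_r^m,\qquad F_r^m=F_m(\,\cdot-\mu_r^m). \tag{2}$$

The *shapes* $F_m$ are arbitrary distributions on $\mathbb R$. The $RM$ *shifts* $\mu_r^m$ are arbitrary numbers and may depend on the concentrations.

Our main result is that, for generic concentrations and $R\ge2M$, the distributions $G_r$ determine all the $F_r^m$ outside a set of at most $M-1$ regions. Only the known concentrations have to be generic. No value of the unknown parameters is excluded. With $2M-1$ regions, even the signs of the differences between component means can be undetermined in every region. We also find an exact criterion for random concentrations, allow regional scales when the shapes are smooth, and construct tests.

Regression methods of ecological inference assume that the group means are unrelated to the composition of a region, either outright [9] or given covariates [17]. Without such an assumption, one generally obtains only bounds [5, 13]. The sharp identified set of [7], for a partially linear model with unlinked data, always contains the zero effect. These works do not assume that shapes are common to regions, and that assumption is what gives point identification here.

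Model (2) is also a mixture of regressions with unknown error laws. Hunter and Young [12] treat linear regression functions. The closest work is that of Kitamura and Laage [14], from which we take the use of componentwise shifts in the Fourier domain. They allow unknown weights, but need nonparallel regression functions and further regularity conditions. This excludes model (1) and the hypothesis of equal means, so it does not cover the null hypotheses to be tested. Location–scale changes of components also appear in domain adaptation [21], where a labelled sample is available.

Section 2 describes the model and the hypotheses. Identifiability is studied in Section 3. The test is constructed in Section 4, and exact rates for two cases are given in Section 5. All proofs are in the Appendix.

## 2 Problem setting

Let $M\ge2$. The *design* $P=(p_r^m)$ is an $R\times M$ matrix with positive entries. Its rows $p_r$ sum to one, and its columns are denoted by $p^m$. We write $e_m$ for the unit vectors and $\mathbf 1$ for the vector of ones. Products and exponentials of vectors are taken componentwise. A *trigonometric sum* is a finite sum $\sum_jc_je^{i\lambda_jt}$ with real $\lambda_j$.

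The parameter of model (2) is $\theta=(\mu,F_1,\dots,F_M)$. Two parameters are *equivalent* if they give the same $G_1,\dots,G_R$. Region $r$ is *ambiguous* at $\theta$ if some equivalent parameter has a different $F_r^m$ for some $m$. If at least one region is unambiguous, then the shapes are determined up to translation.

We use three conditions on the design.

**(G)** No nonzero polynomial of the form

$$\sum_{\kappa:S\to\{1,\dots,M\}}q_\kappa\prod_{r\in S}p_r^{\kappa(r)},\qquad 1\le|S|\le2M,\quad q_\kappa\in\mathbb Z,\quad |q_\kappa|\le2^M, \tag{3}$$

where $S$ is a set of regions, vanishes at $P$.

**(G′)** For each $r$, the numbers $p_r^1,\dots,p_r^M$ are linearly independent over the field generated by the entries of the other rows.

**(A$_j$)** No nonzero homogeneous polynomial of degree $j$ in $M$ variables vanishes at all the rows $p_r$.

Condition (G) holds on an open set of full measure, and (G′) holds almost everywhere. Condition (A$_1$) is the usual rank condition of MVC theory. Condition (A$_j$) holds almost everywhere when $R\ge\binom{M+j-1}{j}$.

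For testing, fix an integer $k\ge3$ and a number $B>0$. Let $\Theta$ be the set of parameters with

$$|\mu_r^m|\le B,\qquad \int x\,dF_m=0,\qquad \int x^{2k}dF_m\le B^{2k}. \tag{4}$$

Thus $\mu_r^m$ is the mean of component $m$ in region $r$. Let $\tau(\theta)$ be the vector of all the $\mu_r^m$ and all the central moments $\int x^jdF_m$, $2\le j\le k$. For a continuous function $T$, we test

$$H_0:\ T(\tau(\theta))=0.$$

The corresponding subset of $\Theta$ is denoted by $\Theta_0$.

**Example 1.** Equality of variances, $H_0^\sigma$: $\sigma_1^2=\sigma_2^2$, where $\sigma_m^2=\int x^2dF_m$.

**Example 2.** Equality of means within regions, $H_0^\mu$: $\mu_r^1=\mu_r^2$ for all $r$.

**Example 3.** Absence of regional effects: $\mu_1^m=\dots=\mu_R^m$ for all $m$. This is model (1).

## 3 Identifiability of components

The restrictions (4) are not imposed in this section.

**Theorem 1.**

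*(I) Assume that (G) holds and $R\ge2M$. Then, at every parameter of model (2), at most $M-1$ regions are ambiguous.*

*(II) There is a number $R_0$, depending only on $M$, with the following property. If any $M$ rows of $P$ are linearly independent, then, at every parameter, fewer than $R_0$ regions are ambiguous.*

No moments, densities or differences between the shapes are needed. Concentrations rounded to a few digits may violate (G). Part (II) shows that general position alone gives the same kind of conclusion, with a much larger constant.

Now let each subject have its own concentrations. We observe a covariate $W$, with values in any measurable space, and the conditional distribution of $\xi$ given $W$ is

$$\sum_{m=1}^Mp^m(W)F_m(\,\cdot-\mu^m(W)). \tag{5}$$

The function $p$ is known, and the $\mu^m$ are arbitrary measurable functions. We call (5) *identifiable* if any two parameters that give the same law of $(W,\xi)$ have the same components $F_m(\cdot-\mu^m(W))$ almost surely.

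**Theorem 2.** *Model (5) is identifiable if and only if*

$$\mathsf P\{a\cdot p(W)=0\}=0\quad\text{for all } a\in\mathbb R^M\setminus\{0\}. \tag{6}$$

For $M=2$, condition (6) says that $p^1(W)$ has no atoms. For model (1), the corresponding criterion is that the probabilities in (6) are less than one.

Neither number in Theorem 1(I) can be improved.

**Theorem 3.**

*(I) For any design and any $M-1$ of its regions, there is a parameter at which all these regions are ambiguous.*

*(II) Assume that $R\le2M-1$ and any $\min(R,M)$ rows of $P$ are linearly independent. Then, for almost every $\Delta\in\mathbb R^M$, there are distributions $F_m$ with means $\Delta_m$ such that model (1) is equivalent to a model (2) with component means $2p_r\cdot\Delta-\Delta_m$. The densities and characteristic functions of the $F_m$ decay exponentially.*

In (II), every difference of component means has opposite signs in the two models, in every region.

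Finally, let the variances depend on the region too. In the *location–scale model*, $F_r^m$ is the law of $\mu_r^m+s_r^m\eta_m$, where $\eta_m\sim F_m$ and the $s_r^m>0$ are arbitrary. Let $\mathfrak M$ be the space of finite signed measures $\zeta$ whose Fourier transforms satisfy $|\hat\zeta(t)|\le C\exp(-|t|^\rho)$ for some $C,\rho>0$ depending on $\zeta$. It contains the normal, logistic, Student and stable laws, and their convolutions with arbitrary laws.

**Theorem 4.** *Consider the location–scale model in which all shapes, true and competing, belong to $\mathfrak M$.*

*(I) If (G′) holds and $R\ge2M$, then, at every parameter, at most $M-1$ regions are ambiguous.*

*(II) If the shifts and scales are arbitrary measurable functions of $W$, then the model is identifiable if and only if (6) holds.*

Some restriction on the shapes is necessary. For uniform laws and every $p\in(0,1)$,

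$$p\,U[0,p]+(1-p)\,U[p,1]=p\,U[1-p,1]+(1-p)\,U[0,1-p].$$

## 4 Construction of the test

We return to model (2) with $\theta\in\Theta$. Suppose that $n$ independent observations are taken in each region. Let $\hat G=(\hat G_1,\dots,\hat G_R)$ be their empirical distributions, and let $G^\theta$ be the collection (2).

For collections $G,G'$ with characteristic functions $\omega_r,\omega_r'$, put

$$d^2(G,G')=\sum_{r=1}^R\Big[\int|\omega_r-\omega_r'|^2w\,dt+\sum_{j=1}^k\Big(\int x^j\,d(G_r-G_r')\Big)^2\Big],$$

where $w$ is the standard normal density. Write $d(\theta,\theta')=d(G^\theta,G^{\theta'})$. Summing variances gives

$$\mathsf E_\theta\,d^2(\hat G,G^\theta)\le\frac{C_0}{n},\qquad C_0=R\Big(1+\sum_{j=1}^k(2B)^{2j}\Big). \tag{7}$$

Following the Anderson–Rubin principle [1], define

$$\hat s_n=n\inf_{\theta\in\Theta_0}d^2(\hat G,G^\theta),\qquad \mathcal C_n=\{\theta\in\Theta:\ n\,d^2(\hat G,G^\theta)\le C_0/\alpha\}.$$

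The test $\pi_{n,\alpha}$ rejects $H_0$ if $\hat s_n>C_0/\alpha$. By (7) and Markov's inequality, for every $n$ the test has level at most $\alpha$ and $\mathcal C_n$ has coverage at least $1-\alpha$.

The set $\Theta$ is compact when the shapes carry the weak topology, and $d$ and $\tau$ are continuous on it. Let $\hat\theta_n$ be a measurable minimizer of $d(\hat G,G^\theta)$ over $\Theta$.

The power of the test depends on a quantitative form of Theorem 1. By Theorem 3(I), the loss must be allowed to ignore $M-1$ regions. For $\theta=(\mu,F)$ and $\theta'=(\nu,F')$, put

$$L(\theta,\theta')=\max_{m,\ 2\le j\le k}\Big|\int x^jd(F_m-F_m')\Big|+\min_{|E|\le M-1}\ \max_{r\notin E,\ m}|\mu_r^m-\nu_r^m|.$$

**Theorem 5.** *Assume that (G) holds and $R\ge2M$. Then there are $C<\infty$ and $\gamma\in(0,1]$, depending only on $P$, $B$ and $k$, such that*

$$L(\theta,\theta')\le C\,d(\theta,\theta')^\gamma\quad\text{for all }\theta,\theta'\in\Theta. \tag{8}$$

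*Moreover:*

*(I) For $\alpha,\beta\in(0,1)$ there is $C'$ such that $\pi_{n,\alpha}$ has power at least $1-\beta$ at every $\theta\in\Theta$ with $\inf_{\theta'\in\Theta_0}L(\theta,\theta')\ge C'n^{-\gamma/2}$.*

*(II) $\sup_\Theta\mathsf E_\theta L(\hat\theta_n,\theta)=O(n^{-\gamma/2})$. For any estimator, the maximal risk is at least $cn^{-1/(4M-2)}$ with some $c>0$.*

In Example 2, the test detects a difference of means of order $n^{-\gamma/2}$ as soon as it is present in $M$ regions.

## 5 Exact rates in two cases

Let $\varphi_m$ be the characteristic function of $F_m$. Call the shapes *independent* if an identity $\sum_m(a_m(t)+t\,b_m(t))\varphi_m(t)\equiv0$ with trigonometric sums $a_m,b_m$ forces all $a_m$ and $b_m$ to vanish.

Normal shapes with different variances are independent. Indeed, among the nonzero coefficients $a_m+tb_m$, the one with the smallest $\sigma_m$ would have to tend to zero as $t\to\infty$. This is impossible, because trigonometric sums are almost periodic.

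**Theorem 6.** *Assume that:*

*(i) (G) and (A$_2$) hold, and $R\ge2M$;*

*(ii) the true parameter $\theta\in\Theta$ has independent shapes.*

*Then $\sup_{\theta'\in\mathcal C_n}|\tau(\theta')-\tau(\theta)|=O_P(n^{-1/4})$.*

*Suppose in addition that the shapes are normal with different positive variances, that $\mu_r^2-\mu_r^1$ does not depend on $r$, and that the inequalities in (4) are strict. Let $\alpha<1/2$. Then, for some $c>0$, any confidence interval for $\mu_r^2-\mu_r^1$ with coverage $1-\alpha$ on $\Theta$ has length at least $cn^{-1/4}$ with $\mathsf P_\theta$-probability at least $1/2-\alpha$.*

So, for such normal components, protection against regional effects slows the rate from $n^{-1/2}$ to exactly $n^{-1/4}$ when these effects are in fact absent.

In the second case, the shapes are unrestricted within $\Theta$, but a region affects all components equally. Let $\Theta^+$ consist of the $\theta\in\Theta$ with $\mu_r^m=c_r+\mu_m$, and put $\Delta=\mu_1-\mu_2$.

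**Theorem 7.** *Assume (A$_3$). On $\Theta^+$, the minimax rates are:*

*(I) $n^{-1/2}$ for separating $H_0^\sigma$ from alternatives measured by $|\sigma_1^2-\sigma_2^2|$;*

*(II) $n^{-1/4}$ for separating $H_0^\mu$ from alternatives measured by $|\Delta|$;*

*(III) $n^{-1/6}$ for estimating $\Delta$.*

*They are attained by $\pi_{n,\alpha}$ and $\hat\theta_n$ computed over $\Theta^+$.*

Exponents of this type are familiar for parametric mixtures [4, 11], and the lower bounds in Theorems 5 and 7 use the moment matching of that literature. The proof of Theorem 7 is close in spirit to identification by variance restrictions [10].

## 6 Concluding remarks

Generic known concentrations identify mixture components, outside at most $M-1$ regions, with no assumption on how their means vary between regions. For smooth shapes, the same is true when the variances vary too.

The assumption that remains is that each component keeps its shape. It suits continuous measurements better than short ordinal scales such as the one in [8]. We have not determined the best exponent in (8), and we prove no rates for model (5) or for the location–scale model. The critical value $C_0/\alpha$ is conservative, and the test has not been studied numerically.

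## A Appendix

Positive constants $c,C$ may change from line to line. We use three known results.

**(TN)** *Turán–Nazarov inequality* [18]. Let $D$ be a trigonometric sum with at most $q$ terms, let $I$ be an interval, and let $E\subset I$ have positive measure. Then $\sup_I|D|\le(A|I|/|E|)^{q-1}\sup_E|D|$, where $A$ is an absolute constant.

**(Ł)** *Łojasiewicz inequality* [3]. Let $f,g$ be real analytic on a Euclidean space, and suppose that $f=0$ implies $g=0$. Then on any compact set $|g|\le C|f|^\lambda$ for some $\lambda\in(0,1]$.

**(O)** *Tamari's theorem* (see [2]). Let $\mathcal G$ be an amenable group and $K$ a field. If the group ring $K[\mathcal G]$ has no zero divisors, then it is a left and right Ore domain. Hence it has a skew field of fractions, in which finitely many elements have a common left denominator and a common right denominator.

### A.1 The splitting lemma

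Let $(\mu,F)$ and $(\nu,F')$ be two parameters whose shapes have characteristic functions $\varphi_m$ and $\psi_m$. Define rows $\ell_r^m$ of length $J$ and a column $\Phi$ in one of two ways:

- **(a)** $J=2M$, $\ \ell_r^m=e^{it\mu_r^m}e_m-e^{it\nu_r^m}e_{M+m}$, $\ \Phi=(\varphi_1,\dots,\varphi_M,\psi_1,\dots,\psi_M)^T$;
- **(b)** $J=M$, $\ \ell_r^m=(e^{it\mu_r^m}-e^{it\nu_r^m})e_m$, $\ \Phi=(\varphi_1,\dots,\varphi_M)^T$.

Put $x_r=\sum_mp_r^m\ell_r^m$, and let $Y$ be the matrix with rows $x_r$. Then $x_r\Phi$ is the difference of the characteristic functions of two mixtures, and $\ell_r^m\Phi$ is the same difference for their $m$th components.

The linear algebra in the next proof is that of generic vectors in subspaces [19, 15]. The additional point is that (G) supplies this genericity for all shifts at once.

**Lemma 1.** *Assume (G). If $x_r\Phi\equiv0$ for all $r$, then, for all but at most $J-1$ values of $r$, we have $\ell_r^m\Phi\equiv0$ for every $m$.*

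*Proof.* Let $D$ be a minor of $Y$ with row set $S$. By multilinearity,

$$D=\sum_{\kappa:S\to\{1,\dots,M\}}D_\kappa\prod_{r\in S}p_r^{\kappa(r)},$$

where $D_\kappa$ is the same minor with each $x_r$ replaced by $\ell_r^{\kappa(r)}$.

Each $D_\kappa$ is a sum of at most $2^M$ terms $\pm e^{i\lambda t}$. In case (a), the rows with $\kappa(r)=m$ can be matched to the columns $m$ and $M+m$ in at most two ways. In case (b), $D_\kappa$ is zero or, up to sign, a product of at most $M$ binomials. So the coefficient of each exponential in $D$ is a polynomial of the form (3). Distinct exponentials are linearly independent, and therefore (G) gives

$$D\equiv0\quad\Longrightarrow\quad D_\kappa\equiv0\ \text{ for all }\kappa. \tag{9}$$

Let $D$ have row set $S$ and column set $U$. The empty minor is taken to be 1. For a row $y$ and a column $v\notin U$, let $D[y,v]$ be the minor bordered by $y$ and $v$. Now border $D$ by the row $y$ and the column $((x_s\Phi)_{s\in S},y\Phi)$. Computing this determinant by linearity in the last column, and also by expansion along it, we obtain

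$$D\cdot y\Phi=\sum_{v\notin U}D[y,v]\,\Phi_v+\sum_{s\in S}b_s\,x_s\Phi, \tag{10}$$

where the $b_s$ are cofactors up to sign.

Choose a minor $D\not\equiv0$ of maximal order. Its zeros are isolated. If $|U|=J$, then (10) with $y=e_1$ gives $D\Phi_1\equiv0$, which contradicts $\Phi_1(0)=1$ by continuity. Hence $|S|\le J-1$.

Let $r\notin S$. By maximality, $D[x_r,v]\equiv0$ for all $v\notin U$. By (9) and multilinearity, $D[\ell_r^m,v]\equiv0$. Then (10) gives $D\cdot\ell_r^m\Phi\equiv0$, and so $\ell_r^m\Phi\equiv0$ by continuity. ∎

### A.2 Proofs of Theorems 1–4

**Proof of Theorem 1.** *Part (I).* Let $(\nu,F')$ be equivalent to $(\mu,F)$. Since $R\ge2M$, Lemma 1 in case (a) gives a region in which all the components coincide. Hence each $F_m'$ is a translate of $F_m$.

Consequently, for each ambiguous region $r$ there is a vector $\nu_r\ne\mu_r$ with $G_r=\sum_mp_r^mF_m(\cdot-\nu_r^m)$. Apply Lemma 1 in case (b) to the design formed by the ambiguous regions. In each of them some $\ell_r^m\Phi$ is not identically zero. So there are at most $M-1$ of them.

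*Part (II).* Suppose that $j<2M$ rows satisfying (G) have been chosen, where $j=0$ is allowed. A nonzero polynomial (3) that involves a new row $p$ equals $\sum_mp^mQ_m$. Here the $Q_m$ are integers or polynomials (3) in the chosen rows, and they are not all zero. By (G), their values are not all zero either. Thus (G) is preserved if $p$ avoids at most $h$ hyperplanes through the origin, where $h$ depends only on $M$.

Each such hyperplane contains at most $M-1$ rows. So any $R_0=(M-1)h+2M$ regions include $2M$ regions that satisfy (G). By Part (I), one of these is unambiguous already in the model restricted to those $2M$ regions. ∎

**Proof of Theorem 2.** Assume (6), and take two parameters that give the same law of $(W,\xi)$. Let $A$ be the set of values of $W$ at which their components differ. It is measurable, since it suffices to compare characteristic functions at rational points.

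Let $W_1,\dots,W_{2M}$ be independent copies of $W$. By (6) and the hyperplane argument above, the rows $p(W_r)$ satisfy (G) almost surely. Almost surely, the two mixtures also coincide at all the $W_r$. By Theorem 1(I), not all the $W_r$ lie in $A$. Hence $\mathsf P\{W\in A\}^{2M}=0$.

For the converse, take $a\ne0$ and put $\varphi_m(t)=\prod_{l\ne m}\operatorname{sinc}(a_lt)$, where $\operatorname{sinc}t=\sin t/t$. These are characteristic functions, and

$$\sum_mp^m(e^{ita_m}-e^{-ita_m})\varphi_m(t)=2it\,(a\cdot p)\prod_{l=1}^M\operatorname{sinc}(a_lt). \tag{11}$$

So the shift vector $a$ can be replaced by $-a$ on the event $\{a\cdot p(W)=0\}$ without changing the law of the data. ∎

**Proof of Theorem 3.** *Part (I).* Any $M-1$ rows are orthogonal to some $a\ne0$. Use (11).

*Part (II).* Adding rows in general position, we may assume that $R=2M-1$. Put $u=P\Delta$. We construct the $F_m$ so that each $G_r$ in (1) is symmetric about $u_r$. The reflection $x\mapsto2u_r-x$ of all components in region $r$ then gives the required second model.

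Let $Z(t)$ be the $(2M-1)\times2M$ matrix with rows

$$\Big(-\frac{\sin(tu_r)}{t}\,p_r,\ \ \cos(tu_r)\,p_r\Big).$$

The matrix $Z(0)$ has rows $(-u_rp_r,\,p_r)$ and annihilates $(\mathbf 1,\Delta)$. If $\Delta\ne0$ is orthogonal to the first $M-1$ rows of $P$, then $u_r\ne0$ for the other $M$ rows. In that case $Z(0)$ is block triangular of rank $2M-1$. Its minors are polynomials in $\Delta$, so it has this rank for almost all $\Delta$. Fix such a $\Delta$.

The vector of signed maximal minors of $Z(t)$, multiplied by a suitable constant, is a vector $(a(t),b(t))\in\ker Z(t)$ with $a(0)=\mathbf 1$ and $b(0)=\Delta$. The entries of $Z$ are Fourier transforms of even, compactly supported signed measures. Hence $a_m$ and $b_m$ are the transforms of such measures $A_m$ and $B_m$, and $A_m(\mathbb R)=1$.

Let $f$ be the logistic density with scale $h$, so that $|f'|\le f/h$. Put

$$f_m=f*A_m-f'*B_m.$$

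As $h\to\infty$, $f_m/f\to1$ uniformly. So for large $h$ the $f_m$ are probability densities. Their characteristic functions are $\varphi_m=\hat f\,(a_m+itb_m)$. Thus their means are $\Delta_m$, and both $f_m$ and $\varphi_m$ decay exponentially. Finally,

$$\operatorname{Im}\Big(e^{-itu_r}\sum_mp_r^m\varphi_m\Big)=\hat f(t)\,\big(t\cos(tu_r)\,p_r\cdot b-\sin(tu_r)\,p_r\cdot a\big)=0,$$

which is the required symmetry. ∎

Let $\mathcal G$ be the group of maps $x\mapsto sx+\mu$ with $s>0$. It acts on $\mathfrak M$ by taking images of measures, and so does the ring $\mathbb R[\mathcal G]$. The next proof iterates a relation between Fourier transforms, as in the theory of refinement equations [6].

**Lemma 2.** *If $a\in\mathbb R[\mathcal G]$ is nonzero, $\zeta\in\mathfrak M$ and $a\zeta=0$, then $\zeta=0$.*

*Proof.* After rescaling $t$, we have $\sum_{j=0}^Na_j(t)\hat\zeta(s_jt)=0$, where $1=s_0<\dots<s_N$ and the $a_j$ are nonzero trigonometric sums. The case $N=0$ is immediate. Otherwise,

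$$|a_0(t)|\,|\hat\zeta(t)|\le C\max_{j\ge1}|\hat\zeta(s_jt)|. \tag{12}$$

Let $\Sigma_l$ be the set of products of $l$ factors from $s_1,\dots,s_N$. It has at most $(l+1)^N$ elements, each at least $s_1^l$. Fix $t_0>0$, and let $q\ge2$ bound the number of terms of $a_0$. For $s\ge1$, the supremum of $|a_0(st)|$ over $t\in[0,t_0]$ is at least that of $|a_0(t)|$. By (TN), the set of $t\in[0,t_0]$ with $|a_0(st)|\le2^{-l}$ therefore has measure at most $C2^{-l/q}$.

By the Borel–Cantelli lemma, for almost every $t>0$ there is $c_t>0$ such that $|a_0(st)|\ge c_t2^{-l}$ for all $l\ge0$ and all $s\in\Sigma_l$. Iterating (12) $l$ times gives

$$|\hat\zeta(t)|\le C\,(C/c_t)^l\,2^{l^2}\exp\big(-(s_1^lt)^\rho\big)\to0,\qquad l\to\infty.$$

Since $\zeta$ is real and $\hat\zeta$ is continuous, $\zeta=0$. ∎

**Proof of Theorem 4.** By Lemma 2, $\mathbb R[\mathcal G]$ has no zero divisors. The group $\mathcal G$ is solvable, hence amenable. By (O), $\mathbb R[\mathcal G]$ has a skew field of fractions $\mathbb D$. For every subfield $K\subset\mathbb R$, it contains the skew field of fractions of $K[\mathcal G]$.

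Define $\ell_r^m$ and $x_r$ as in (a) or (b), with elements of $\mathcal G$ in place of the exponentials. Let $\Phi\in\mathfrak M^J$ be the column of shapes, and suppose that $x_r\Phi=0$ for all $r$. We show that the conclusion of Lemma 1 holds under (G′).

Let $V$ be the left $\mathbb D$-span of the rows $x_r$. If a row $y$ with entries in $\mathbb R[\mathcal G]$ lies in $V$, then clearing denominators gives $a\,(y\Phi)=0$ for some $a\ne0$. By Lemma 2, $y\Phi=0$. In particular $e_1\notin V$. So $V$ has a basis $(x_s)_{s\in S}$ with $|S|\le J-1$.

Let $K$ be the field generated by the concentrations of the regions in $S$. By Gaussian elimination and clearing right denominators, the right vector space $\{z\in\mathbb D^J:\ x_sz=0,\ s\in S\}$ has a basis with entries in $K[\mathcal G]$. For a basis vector $z$ and $r\notin S$,

$$0=x_rz=\sum_mp_r^m\,(\ell_r^mz),\qquad \ell_r^mz\in K[\mathcal G].$$

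Compare the coefficients of each group element. By (G′), $\ell_r^mz=0$ for all $m$. A row that annihilates all these $z$ belongs to $V$. Hence $\ell_r^m\Phi=0$.

Part (I) now follows exactly as Theorem 1(I), with affine images in place of translates.

Under (6), independent rows $p(W_r)$ satisfy (G′) almost surely, because each row has to avoid countably many hyperplanes determined by the others. So sufficiency in Part (II) follows as in Theorem 2. For necessity, convolve the shapes in (11) with a normal law. ∎

### A.3 Proofs of Theorems 5–7

Write $\|\cdot\|$ for the supremum norm on $I=[-1,1]$.

**Lemma 3.** *Assume that (G) holds and $R\ge2M$. There are $C,\gamma_0>0$ with the following property for any two parameters in $\Theta$, in case (a) or (b). If $\|x_r\Phi\|\le\varepsilon$ for all $r$, then $\max_m\|\ell_r^m\Phi\|\le C\varepsilon^{\gamma_0}$ for all but at most $J-1$ values of $r$.*

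*Proof.* All the minors $D$ and $D_\kappa$ have at most $q=(2M)!$ terms. By (TN), the supremum norm and the $L^2(I)$ norm are equivalent on such sums, uniformly in their frequencies. The squared $L^2(I)$ norms of $D$ and $D_\kappa$ are real analytic in $(\mu,\nu)$. So (9) and (Ł) give a single $\lambda\in(0,1]$ such that, for all minors and all shifts bounded by $B$,

$$\|D_\kappa\|\le C\|D\|^\lambda. \tag{13}$$

Let $a_j$ be the largest norm of a minor of order $j$, with $a_0=1$. For a minor of order $J$, (10) with $y=e_1$ gives $\|D\Phi_1\|\le C\varepsilon$. By (4), $|\Phi_1|\ge1/2$ on a fixed interval around zero. Thus (TN) gives $a_J\le\eta:=C_1\varepsilon$ with a constant $C_1\ge1$. We may assume that $0<\eta<1$, since the case $\eta=0$ is Lemma 1 and the case $\eta\ge1$ is trivial.

Put $\eta_j=\eta^{(\lambda/2)^{J-j}}$, and let $j$ be the largest index with $a_j>\eta_j$. Then

$$0\le j\le J-1,\qquad a_{j+1}^\lambda\le\eta_j^2,\qquad \varepsilon\le\eta_j^2.$$

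Take a minor $D$ of order $j$ with $\|D\|=a_j$, and a row $r$ outside it. By (13), $\|D[\ell_r^m,v]\|\le C\eta_j^2$. So (10) yields

$$\|D\cdot\ell_r^m\Phi\|\le C\eta_j^2\le C\eta_0\|D\|.$$

By (TN), every subinterval of $I$ of length $h$ contains a point at which $|D|\ge ch^{q-1}\|D\|$. The functions $\ell_r^m\Phi$ are uniformly Lipschitz. Therefore

$$\|\ell_r^m\Phi\|\le C(h+\eta_0h^{1-q}).$$

It remains to take $h=\eta_0^{1/q}$. ∎

For the lower bounds we need two standard facts. First, suppose that the $\chi^2$-divergence between two models is at most $c/n$ in each region. Then the total variation distance between the laws of the two samples is at most $(e^{Rc}-1)^{1/2}$, which is small for small $c$.

Second, let $f$ be a normal density. Let $Q,Q'$ be distributions on $[-s,s]$, $s\le1$, with equal moments of orders less than $j$. Then

$$\chi^2(f*Q,\,f*Q')\le Cs^{2j}. \tag{14}$$

Indeed, by Taylor's formula the two densities differ by at most $Cs^j\sup_{|y|\le1}|f^{(j)}(x-y)|$, and each is at least $\inf_{|y|\le1}f(x-y)$. When using (14), we take $f$ centred, with variance small enough for (4) to hold strictly.

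**Proof of Theorem 5.** Write $d=d(\theta,\theta')$, which is bounded on $\Theta\times\Theta$. The functions $\omega_r-\omega_r'$ are uniformly Lipschitz, so $\|\omega_r-\omega_r'\|\le Cd^{2/3}$. By Lemma 3 in case (a), there are $\gamma_1>0$ and a region $r$ such that

$$\|e^{it\mu_r^m}\varphi_m-e^{it\nu_r^m}\psi_m\|\le Cd^{\gamma_1}\quad\text{for all }m.$$

We use an interpolation bound. If $\|g\|\le\delta\le2$ and $\|g^{(k+1)}\|\le C$, then $|g^{(j)}(0)|\le C\delta^{1/(k+1)}$ for $j\le k$. This holds because the Taylor polynomial of $g$ of degree $k$ is $O(\delta)$ on the interval $|t|\le\min(1,\delta^{1/(k+1)})$.

Hence the first $k$ moments of the components in region $r$ differ by at most $Cd^{\gamma_2}$, for some $\gamma_2\in(0,2/3]$. The shapes are centred, so the same bound holds for the differences of their moments and for $\|\varphi_m-\psi_m\|$. It follows that in every region

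$$\Big\|\sum_mp_r^m(e^{it\mu_r^m}-e^{it\nu_r^m})\varphi_m\Big\|\le Cd^{\gamma_2}.$$

Lemma 3 in case (b) and the interpolation bound now give $|\mu_r^m-\nu_r^m|\le Cd^{\gamma_3}$ outside at most $M-1$ regions. This proves (8).

*Part (I).* By (7), $d(\hat G,G^\theta)\le(C_0/(\beta n))^{1/2}$ with probability at least $1-\beta$. On this event the test rejects whenever

$$\inf_{\theta'\in\Theta_0}d(\theta,\theta')>(C_0/n)^{1/2}(\alpha^{-1/2}+\beta^{-1/2}).$$

By (8), this inequality holds if $C'$ is large enough.

*Part (II).* The upper bound follows from (7), (8) and $d(\hat\theta_n,\theta)\le2d(\hat G,G^\theta)$.

For the lower bound, the Borsuk–Ulam theorem gives, for each $r$, a unit vector $y_r\in\mathbb R^M$ with

$$\sum_mp_r^m(y_r^m)^{2j-1}=0,\qquad j=1,\dots,M-1.$$

Let $\theta_\pm$ have all shapes equal to $f$ and shifts $\pm sy_r$. In each region, the two mixing distributions have equal moments up to order $2M-2$. By (14), the $\chi^2$-divergence is $O(s^{4M-2})$.

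Since $R>2(M-1)$, every $\tilde\theta$ satisfies $L(\tilde\theta,\theta_+)+L(\tilde\theta,\theta_-)\ge2s/\sqrt M$. Take $s=cn^{-1/(4M-2)}$ and apply Le Cam's two-point argument. ∎

**Proof of Theorem 6.** By (7), for the upper bound it suffices to prove that

$$|\tau(\theta')-\tau(\theta)|\le C_\theta\,d^{1/2},\qquad d=d(\theta,\theta'), \tag{15}$$

for all $\theta'=(\nu,F')\in\Theta$ with small $d$.

If $d=0$, then $F'=F$ by Theorem 1 and centring, and then $\nu=\mu$ by independence of the shapes. By compactness, $\nu\to\mu$ as $d\to0$. Write the columns of $\nu$ as $\nu^m=\mu^m+\delta^m+b_m\mathbf 1$, where $\delta^m\perp\mathbf 1$.

Put $X^m=p^me^{it\mu^m}\in\mathbb C^R$, so that $\omega=\sum_m\varphi_mX^m$. Consider the exterior product

$$H(\delta)=(e^{it\delta^1}X^1)\wedge\dots\wedge(e^{it\delta^M}X^M)\wedge\omega$$

as an element of $L^2(w)$, with norm $\|\cdot\|_w$. The vector $\omega'$ lies in the span of the first $M$ factors. Hence $\|H(\delta)\|_w\le Cd$.

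Since $H(0)=0$, Taylor's formula gives

$$H(\delta)=H_1(\delta)+H_2(\delta)+O(|\delta|^3),\qquad H_j(\delta)=(it)^j\sum_m\varphi_mA_{m,j}(\delta).$$

Here $A_{m,j}(\delta)$ is the coefficient of $z^j$ in $\big(\bigwedge_le^{z\delta^l}X^l\big)\wedge X^m$. It is homogeneous of degree $j$ in $\delta$, and its coordinates are trigonometric sums in $t$.

We claim that $\|H(\delta)\|_w\ge c|\delta|^2$ for small $\delta$ with columns orthogonal to $\mathbf 1$. Otherwise, $H(\delta)=o(|\delta|^2)$ along a sequence with $\delta\to0$ and $\delta/|\delta|\to u$. Then $H_1(u)=0$ and $H_1(\delta)/|\delta|^2\to-H_2(u)$. The range of $H_1$ is finite-dimensional, so $H_2(u)+H_1(v)=0$ for some $v$. Divide these two identities by $t$. Independence of the shapes then gives $A_{m,1}(u)=A_{m,2}(u)=0$ for all $m$.

Now put $t=0$, and let $P_z$ be the matrix with columns $e^{zu^l}p^l$. We have shown that each $p^m$ lies within $O(z^3)$ of the column space of $P_z$. Since $P$ has rank $M$, we can write $P=P_zK_z+O(z^3)$ with $K_z$ tending to the identity matrix. So each $e^{zu^m}p^m$ lies within $O(z^3)$ of the column space of $P$. Thus

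$$u^mp^m=Pa,\qquad (u^m)^2p^m=Pa'$$

for some $a,a'\in\mathbb R^M$. The quadratic form $(a\cdot x)^2-x_m(a'\cdot x)$ therefore vanishes at every row of $P$. By (A$_2$) it vanishes identically, so $a$ is a multiple of $e_m$. Then $u^m$ is constant, and hence zero. This holds for all $m$, which contradicts $|u|=1$.

Therefore $|\delta|\le Cd^{1/2}$. Comparing the means of the $G_r$ gives $|Pb|\le C(d+|\delta|)$, so $|\nu-\mu|\le Cd^{1/2}$. The $j$th moment of $G_r$ equals $\sum_mp_r^m\int x^jdF_m$ plus a polynomial in the shifts and the lower moments. Induction on $j$ proves (15).

For the lower bound, we may assume that $\sigma_1<\sigma_2$. In region $r$, place the origin at $\mu_r^1$. The first two components then have densities $f_1,f_2$ that do not depend on $r$, and

$$\sup_{|y|\le1}\big(|f_1'(x+y)|+|f_1''(x+y)|\big)\le Cf_2(x).$$

Replace these densities by $f_1(\cdot-sp_r^2/p_r^1)$ and $f_2+sf_1'$. For small $s>0$, after centring the new shape, this is a parameter in $\Theta$. The difference $\mu_r^2-\mu_r^1$ decreases by $s(1+p_r^2/p_r^1)$.

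The terms of first order in $s$ cancel in the density of $G_r$, which changes by at most $Cs^2f_2$. So the $\chi^2$-divergence is $O(s^4)$. Take $s=cn^{-1/4}$, with $c$ so small that the total variation distance between the samples is at most $1/2-\alpha$. The interval then contains both values of the difference with $\mathsf P_\theta$-probability at least $1-2\alpha-(1/2-\alpha)=1/2-\alpha$. ∎

**Proof of Theorem 7.** The central moments of $G_r$ do not depend on $c_r$. So its variance and its third central moment equal $K_2(p_r)$ and $K_3(p_r)$, where $K_j$ is a polynomial of degree at most $j$ on the hyperplane $\sum_mx_m=1$. By (A$_3$), the coefficients of such a polynomial are fixed linear functions of its values at the rows of $P$.

On the line $x=(y,1-y,0,\dots,0)$,

$$K_2=y\sigma_1^2+(1-y)\sigma_2^2+y(1-y)\Delta^2,$$

and the coefficient of $y^3$ in $K_3$ is $2\Delta^3$. Hence, for $\theta,\theta'\in\Theta^+$,

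$$\max_{m=1,2}|\sigma_m^2-\sigma_m'^2|+|\Delta^2-\Delta'^2|+|\Delta^3-\Delta'^3|\le C\,d(\theta,\theta').$$

Since $|\Delta-\Delta'|^3\le4|\Delta^3-\Delta'^3|$, the three upper bounds follow from (7), as in the proof of Theorem 5.

For the lower bounds, let $\theta_s$ have all shapes equal to $f$ and shifts $\mu_r^m=s(\mathbb 1\{m=1\}-p_r^1)$, so that $\Delta=s$. Changing the variance of the first shape in $\theta_0$ by $s$ gives a $\chi^2$-divergence $O(s^2)$. This proves (I).

The mixing distributions of $\theta_s$ have mean zero, and their second moments do not depend on the sign of $s$. By (14), the divergence is $O(s^4)$ between $\theta_s$ and $\theta_0$, and $O(s^6)$ between $\theta_s$ and $\theta_{-s}$. Taking $s=cn^{-1/4}$ and $s=cn^{-1/6}$ proves (II) and (III). ∎
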